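# Online Caching Networks without a Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known distributed policies for cache networks with adversarial requests compete with only a fraction, roughly $1-1/e$, of the best static allocation. We ask whether any of this loss is forced by confining communication to request paths, and show that none is. On every network, a policy that communicates only along the current request path attains $O(\sqrt T)$ regret against the exact optimum. A path replication policy, with no control messages and no prefetching, attains regret $T^{1/2+o(1)}$. Both exponents are optimal. These two policies are not computationally efficient, but we also show that every offline approximation ratio achievable in polynomial time is achievable, with sublinear regret, by a polynomial-time path replication policy.

## 1 INTRODUCTION

We consider the cache networks of Ioannidis and Yeh [1], in which a request travels along a path until it finds a copy of its item. Li, Si Salem, Neglia, and Ioannidis [2] studied these networks under adversarial demand. Their policy, DistributedTGOnline, exchanges messages only along the path of the current request, and has $O(\sqrt T)$ regret against a $1-1/e-\delta$ fraction of the optimum.

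The usual justification for this fraction is that the offline problem is NP-hard. A distributed policy, however, faces a second obstacle. To be exactly optimal, caches must agree on one joint allocation while they are still learning it, and the adversary who chooses the requests also chooses who talks to whom. It can separate two groups of caches, show them different demand, and then reconnect them. Without control messages the situation is worse, because every hit hides the request from all upstream nodes.

Our objective is to separate the two obstacles. *What fraction of the optimum is lost to locality alone?* We show that nothing is lost, and make the following contributions:

- We give a black-box reduction, PathVoter, that distributes any centralized policy. Its coordination overhead is bounded in terms of the number of cache updates that policy makes.
- We deduce $O(\sqrt T)$ regret against the exact optimum on arbitrary networks. We show that DistributedTGOnline has linear regret against this benchmark for all values of its parameters.
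- We turn any offline $\alpha$-approximation algorithm into a polynomial-time path replication policy with sublinear $\alpha$-regret.
- We give a path replication policy, LayeredProbe, with regret $T^{1/2+o(1)}$ against the exact optimum. This improves on the $T^{2/3}$ obtained by communicating at a fixed rate.

Section 2 discusses related work and Section 3 describes the model. Sections 4 and 5 present the two algorithms, Section 6 gives extensions, and Section 7 concludes. Longer proofs are in the appendices.

## 2 RELATED WORK

Shanmugam et al. [3] and Ioannidis and Yeh [1] treat content placement as an NP-hard submodular maximization problem and obtain the ratio $1-1/e$. Paschos et al. [4] initiated no-regret caching, and showed that regret $\Omega(\sqrt T)$ is unavoidable even for one cache. Their network policy uses coded content. Paria and Sinha [5] study uncoded content in bipartite networks under central control.

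For general topologies, Li et al. [2] distribute the online tabular greedy algorithm of Streeter et al. [6]. Their policy sends a control message to the server for every request, and they ask whether a path replication policy can have sublinear $\alpha$-regret. Si Salem et al. [7] use a concave relaxation to improve the online ratio to $1-(1-1/\Delta)^\Delta$, where $\Delta$ bounds the number of caches on a path. Centralized learners can attain ratio one with few updates [8, 9], and can match any offline approximation algorithm [10]. We obtain both ratios under local communication.

Decentralized online optimization of a joint action has been studied under connectivity assumptions, with convex objectives [11] or weakly interacting discrete ones [12]. Adversarial activations appear in [13, 14], where a loss depends only on the active agent's own prediction. Kanade et al. [15] save communication by synchronizing often only when the perturbed leader is nearly tied. We use this idea, but without their coordinator. Gan [16] recently overcame an apparent $T^{2/3}$ barrier in a different coordination problem, multiplayer bandits with collisions.

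PathVoter relies on the ancestral duality of the voter model [17]; see [18] for other uses of opinion dynamics in learning. Lemma D.2 adapts the local divergence method of Rabani et al. [19], and Lemma D.4 is a composition argument in the style of differential privacy [20]. The Gumbel decomposition [21] and Gumbel coupling bound [22] that we use are known, and we include their short proofs.

## 3 MODEL

### 3.1 Caching Network

We follow [1, 2]. The network has a set $V$ of $n\ge2$ nodes and a catalog $\mathcal C$ with $|\mathcal C|\ge 2$. Node $v$ has $c_v$ storage slots, and $|\mathcal S|=\sum_v c_v\ge1$. An *allocation* is a set $A\subseteq V\times\mathcal C$ with at most $c_v$ items at each node $v$. We write $\mathcal D$ for the set of allocations, and $N=|\mathcal D|\le(|\mathcal C|+1)^{|\mathcal S|}$.

A request $r=(i,p)\in\mathcal R$ consists of an item $i$ and a simple path $p$ from a *source* node to a server of $i$. Let $w_v^p\in[0,\bar L]$ be the cost of carrying the item from the server to $v\in p$. The *caching gain* is

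$$f_r(A)=\max\{w_v^p: v\in p,\ (v,i)\in A\},\qquad \max\emptyset=0.$$

### 3.2 Online Problem

An adversary fixes requests $r^1,\dots,r^T$ in advance, one per round. We write $f^t=f_{r^t}$, and $g^t$ for the routing cost that the policy actually saves in round $t$. The *$\alpha$-regret* is

$$R_T^\alpha=\alpha\max_{A\in\mathcal D}\sum_{t=1}^T f^t(A)-\mathbb E\sum_{t=1}^T g^t .$$

*Regret* means $1$-regret. Nodes know $T$ and the static description of the network. They need no common clock, and we make no assumption on how often any path is used.

### 3.3 Local Policies

A policy is *path-local* if, in each round, only nodes on the requested path act or communicate. It is a *path replication* policy if, in addition:

1. The only packets are the request and its response, both of which may carry headers.
2. The request stops at the first node holding the item, and nodes beyond it learn nothing.
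3. A node can add an item only when it receives a response carrying that item.

Nodes may discard items freely. In particular, a source may flag a request as a *probe*. Caches then discard their copy instead of answering, so the request reaches the server. A probe lets all nodes on the path communicate, but earns $g^t=0$.

### 3.4 Plans

In our policies, each node $v$ keeps a *plan* $A_v\in\mathcal D$ for the whole network. Plans change only at the end of a round. The *share* of $v$ is $\{i:(v,i)\in A_v\}$. Caches start empty. A node stores a passing item if it belongs to its share, and discards items that leave its share. Since nothing is prefetched, the update costs of [2] are zero.

We call a round *discordant* if two nodes on its path begin it with different plans.

**Lemma 3.1.** *Let $Z$ be the total number of times an item enters a share, initial shares included. In all but at most $Z$ of the rounds that are neither probes nor discordant, $g^t=f^t(A)$, where $A$ is the common plan on the path.*

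*Proof.* Equality fails only if the first node $v$ on the path with $(v,i)\in A$ does not yet hold $i$. The response then reaches $v$, which holds $i$ at the start of every later round until $i$ leaves its share. So each entry into a share causes at most one failure. ∎

## 4 DISTRIBUTED ONLINE ALGORITHM

### 4.1 Centralized Learner

Our building block is an arbitrary randomized centralized policy $\mathcal A$. When fed $T'$ requests, it produces allocations $A^1,\dots,A^{T'+1}$, where $A^t$ is chosen before the $t$-th request. We assume that, on every fixed sequence of length $T'\le T$, its $\alpha$-regret is at most $\mathrm{Reg}(T')$ and

$$\mathbb E\Big[|A^1|+\sum_{t=1}^{T'}|A^{t+1}\triangle A^t|\Big]\le \mathrm{Mov}(T'),$$

where $\mathrm{Reg}$ and $\mathrm{Mov}$ are concave on $[0,T]$.

### 4.2 PathVoter Overview

Every node runs its own copy of $\mathcal A$. When nodes meet, they all adopt the state of one of them, chosen at random.

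> **Algorithm 1: PathVoter**, with parameter $\rho\in(0,1]$
>
> Each node initializes a copy of $\mathcal A$. Its plan is the allocation that this copy currently proposes. For each request $r=(i,p)$ with source $u$:
>
> 1. With probability $\rho$, hold a *meeting*: choose a node uniformly from $p$, and copy its entire state to all nodes of $p$.
> 2. Node $u$ feeds $r$ to its state, using fresh random bits.

A meeting needs one trip up and down the path. We can implement it with a control message, as in [2], or with a probe. The second choice gives a path replication policy.

**Theorem 4.1.** *With control messages, PathVoter satisfies*

$$R_T^\alpha\le n\,\mathrm{Reg}(T/n)+\frac{2\bar Ln^2}{\rho}\,\mathrm{Mov}(T/n).$$

*With probes, the same bound holds after adding $\rho\bar LT$.*

The proof is in Appendix A. Meetings erase some requests from the network's memory and duplicate others, but each request survives in exactly one final state on average. Moreover, in expectation only the updates of $\mathcal A$ create disagreement, and each meeting removes all disagreement on its path.

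**Corollary 4.2.** *Every cache network has a path-local policy with regret*

$$O\big(\bar L\,n|\mathcal S|\sqrt{T\log|\mathcal C|}\big).$$

*Its messages consist of one allocation and one counter per request type.*

For comparison, the bound of [2] is $O(\bar L|\mathcal S|^3\delta^{-1}\sqrt{T\log|\mathcal C|})$, for $\alpha=1-1/e-\delta$. The policy of Corollary 4.2 is not efficient, as expected for an NP-hard problem. The next result shows that offline computation is the only limit on the ratio.

**Corollary 4.3.** *Suppose an oracle returns, for every $y\in\mathbb R_+^{\mathcal R}$, an $\alpha$-approximate maximizer of $\sum_r y_rf_r(A)$. There are policies with polynomial running time, message length, and number of oracle calls that attain the following $\alpha$-regret. The hidden constants are polynomial in $n,|\mathcal S|,|\mathcal R|,\bar L$.*

| Oracle | Path-local | Path replication |
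|---|---|---|
| $\alpha=1$ | $O(T^{1/2})$ | $O(T^{2/3})$ |
| any fixed $\alpha<1$ | $O(T^{2/3})$ | $O(T^{3/4})$ |

Both corollaries are proved in Appendix B. When the number of caches is fixed, the first row needs no oracle. The objective is additive over items, so dynamic programming over residual capacities solves the offline problem in polynomial time.

### 4.3 A Negative Result

A sharper analysis of DistributedTGOnline cannot give Corollary 4.2.

**Lemma 4.4.** *There is a network with two caches and two items on which DistributedTGOnline has worst-case regret at least $T/64$, for every number of colors $M$, color period $K$, and learning rate.*

The proof is in Appendix C.

## 5 REMOVING CONTROL MESSAGES

With probes, PathVoter pays $\rho T$ for communication and about $1/\rho$ for each change of plan. Balancing these costs against learning gives $T^{2/3}$. We now show that adaptive probing recovers the exponent $1/2$.

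### 5.1 LayeredProbe Overview

Each node keeps a randomly perturbed score for every allocation, and plans to use the one with the highest score. Probes move score between nodes while preserving its total. When two nodes with different plans reconcile their scores, the sum of their top scores falls. This fall appears with a negative sign in the regret, and pays for the disagreement. A node whose leader is far ahead can therefore probe rarely, and only near ties call for frequent probes.

A random perturbation normally makes near ties rare. Here, however, the perturbation affects when nodes probe, which in turn affects their scores, so the usual independence is lost. To control this dependence, we split the perturbation into layers of decreasing scale, and the score into matching registers. Register $j$ never depends on layers $j,j+1,\dots$, and for $j\ge1$ it remains small relative to layer $j$.

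### 5.2 Scores and Exchanges

Rescale costs so that $\bar L=1$. Fix an integer $k\ge1$, let $T\ge3$, and set

$$h=T^{1/(2k+1)},\qquad Q=\lceil4h\ln T\rceil+1,\qquad \Lambda=6n^3Q,\qquad H=\ln(2kNT).$$

For *levels* $j=0,\dots,k$, set

$$\rho_j=\frac{h^{j-k}}{k+1},\qquad m_j=2n(k+1)\Lambda^{k-j},\qquad s_j=3k\Lambda m_j .$$

For $z\in\mathbb R^{\mathcal D}$, let $\Phi(z)$ be its largest entry. Let $\mathrm{lead}(z)$ be the allocation attaining it, with ties broken by a fixed order. Let $\mathrm{gap}(z)$ be the difference between its two largest entries. Unsubscripted norms are sup norms.

**Noise.** A Gumbel variable of scale $s$ is $-s\ln E$, where $E$ is standard exponential. The nodes share independent random vectors $\xi^0,\dots,\xi^k\in\mathbb R^{\mathcal D}$ with i.i.d. entries; Section 6 removes this shared randomness. The entries of $\xi^k$ are Gumbel of scale $s_k$. For $j<k$, the entries of $\xi^j$ are distributed as $s_{j+1}\ln Y$, where $Y$ is positive stable with $\mathbb Ee^{-\lambda Y}=e^{-\lambda^{1/\Lambda}}$.

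Since $\Pr[(E/Y)^{1/\Lambda}>y]=\mathbb Ee^{-y^\Lambda Y}=e^{-y}$, backward induction shows that

$$\gamma^j=\xi^j+\dots+\xi^k$$

has i.i.d. Gumbel entries of scale $s_j$.

**Registers.** Node $v$ has registers $x_v^0,\dots,x_v^k\in\mathbb R^{\mathcal D}$, initially zero. Its *level-$j$ view* and its *score* are

$$z_v^j=\sum_{l\le j}x_v^l+\sum_{l<j}\xi^l,\qquad z_v=\sum_{l=0}^k(x_v^l+\xi^l)=z_v^j+\gamma^j+\sum_{l>j}x_v^l. \tag{1}$$

Its plan is $A_v=\mathrm{lead}(z_v)$.

**Exchanges.** Let $\Psi_j(z)=s_j\ln\sum_Ae^{z(A)/s_j}$. In a *level-$j$ exchange*, nodes $u$ and $v$ compute

$$\tau\in\arg\min_{\|\tau\|\le12m_j}\ \Psi_j(z_u^j-\tau)+\Psi_j(z_v^j+\tau), \tag{2}$$

taking the minimizer of least Euclidean norm. They subtract $\tau$ from $x_u^j$ and add it to $x_v^j$. For every $l>j$, they replace $x_u^l$ and $x_v^l$ by their average.

Level $j$ is *enabled* at $u$ if $\mathrm{gap}(z_u^l)\le5Hs_l$ for all $1\le l\le j$. Level $j\ge1$ is *exhausted* for $\{u,v\}$ if this pair has made $Q$ level-$j$ exchanges since its last exchange of a smaller level (or since the start). Level $0$ is always enabled and never exhausted.

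> **Algorithm 2: LayeredProbe**
>
> For each request $r=(i,p)$ with source $u$:
>
> 1. Node $u$ draws level $j$ with probability $\rho_j$, and no level with the remaining probability. Independently, it draws $v$ uniformly from $V$.
> 2. If a level $j$ was drawn, $j$ is enabled at $u$, and $v\in p\setminus\{u\}$, the request is a probe. If, moreover, $j$ is not exhausted for $\{u,v\}$, these nodes make a level-$j$ exchange through the headers.
> 3. Node $u$ adds the vector $(f_r(A))_{A\in\mathcal D}$ to $x_u^0$.

### 5.3 Regret Guarantee

**Theorem 5.1.** *LayeredProbe is a path replication policy. On every cache network, its regret is*

$$O\Big(\bar L\,k^2n^2|\mathcal S|^2\log|\mathcal C|\cdot(36n^3\ln T)^{k+1}\cdot T^{\frac12+\frac1{4k+2}}\Big),$$

*where the hidden constant is absolute.*

The proof is in Appendix D. Taking $k=\big\lceil\sqrt{\ln T/\ln(36n^3\ln T)}\big\rceil$ and recalling the lower bound of [4] gives the following.

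**Corollary 5.2.** *Path replication attains regret at most*

$$\bar L\cdot\mathrm{poly}(n,|\mathcal S|,\log|\mathcal C|,\log T)\cdot\sqrt T\,\exp\Big(\tfrac54\sqrt{\ln T\cdot\ln(36n^3\ln T)}\Big).$$

*For a fixed network this is $T^{1/2+o(1)}$. Even centralized policies cannot attain a smaller exponent in general.*

This is a statement about information, not about practical cost. The regret bound is polynomial in the network size for fixed $k$, but registers and probe headers contain real numbers indexed by all allocations.

## 6 EXTENSIONS

**No Shared Randomness.** PathVoter uses only private random bits. In LayeredProbe, the nodes can elect whose noise to use while serving requests. This multiplies the bound of Theorem 5.1 by $O(n)$, as we show in Appendix E.

**Items of Unequal Size.** Theorems 4.1 and 5.1 use neither submodularity nor the matroid structure of $\mathcal D$. Their proofs apply unchanged to items of arbitrary sizes, with $|\mathcal S|$ denoting the largest number of items in a feasible allocation.

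## 7 CONCLUSION

Confining communication to request paths costs nothing in the approximation ratio. If computation and headers are unrestricted, it also costs nothing in the regret exponent, even without control messages. We do not know whether the factor $T^{o(1)}$ in Corollary 5.2 is necessary, or whether path replication can attain the exponent $1/2$ with polynomial-size headers and an offline oracle.

## A PROOF OF THEOREM 4.1

Let $A^*$ be an optimal allocation, and let $B^t$ be the allocation proposed by the source's state just before step 2 of round $t$. Let $\mu_t$ be the size of the symmetric difference between $B^t$ and the source's plan after that step. Let $\mu_0$ be the total size of the initial plans, and put $U=\mathbb E\sum_{t=0}^T\mu_t$.

**Lineages.** Trace the final state of node $v$ backward in time, moving at each meeting to the node that was copied. Let $I_v$ be the set of rounds in which this lineage was fed a request.

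Condition on all meeting coins, that is, on which meetings occur and which nodes are copied. Then $I_v$ is fixed, and the random bits used by $\mathcal A$ are unaffected. So the lineage is an ordinary run of $\mathcal A$ on $(r^t)_{t\in I_v}$, and it plays $(B^t)_{t\in I_v}$.

Let $\nu_t=|\{v:t\in I_v\}|$. Mark the source at the end of round $t$, and let marks be copied together with states. Then $\nu_t$ is the final number of marks. A meeting preserves the expected number of marks, so $\mathbb E\nu_t=1$. Moreover, $\nu_t$ depends only on the meeting coins after round $t$. Hence, for bounded variables $y_t$ determined by the end of round $t$,

$$\mathbb E\sum_ty_t=\mathbb E\sum_t\nu_ty_t=\sum_v\mathbb E\sum_{t\in I_v}y_t. \tag{3}$$

In the same way, each initial state has one final descendant in expectation.

Taking $y_t=1$ in (3) gives $\sum_v\mathbb E|I_v|=T$. Taking $y_t=\alpha f^t(A^*)-f^t(B^t)$ and $y_t=\mu_t$, and applying Jensen's inequality, gives

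$$\mathbb E\sum_t\big(\alpha f^t(A^*)-f^t(B^t)\big)\le n\,\mathrm{Reg}(T/n),\qquad U\le n\,\mathrm{Mov}(T/n). \tag{4}$$

**Disagreement.** Consider the potential $\sum_{\{v,v'\}}|A_v\triangle A_{v'}|$. Let $\Delta_t$ be the part contributed, at the start of round $t$, by pairs with both nodes on the path.

A meeting sets this part to zero. For each node off the path, the sum of its distances to nodes on the path is unchanged in expectation. So step 1 lowers the expected potential by $\rho\,\mathbb E\Delta_t$. Step 2 raises the potential by at most $(n-1)\mu_t$. The potential starts at no more than $(n-1)\mu_0$ and remains nonnegative. Therefore

$$\rho\sum_t\mathbb E\Delta_t\le(n-1)U. \tag{5}$$

A discordant round has $\Delta_t\ge1$, so the expected number of discordant rounds is at most $(n-1)U/\rho$. A meeting adds at most $\Delta_t$ items to shares, so (5) also gives $\mathbb EZ\le U+(n-1)U=nU$.

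In a round that is not discordant, $B^t$ is the common plan on the path. With control messages, Lemma 3.1 thus gives

$$\mathbb E\sum_t\big(f^t(B^t)-g^t\big)\le 2\bar LnU/\rho.$$

Probes add at most $\rho\bar LT$. Combining this with (4) proves the theorem. ∎

## B PROOFS OF COROLLARIES 4.2 AND 4.3

If $\mathcal A$ changes its allocation with probability at most $\eta$ per request, we can take $\mathrm{Mov}(T')=|\mathcal S|(1+2\eta T')$. Theorem 4.1 then gives

$$R_T^\alpha\le n\,\mathrm{Reg}(T/n)+\frac{2\bar L|\mathcal S|(n^2+2n\eta T)}{\rho}, \tag{6}$$

plus $\rho\bar LT$ if probes are used.

**Corollary 4.2.** For $N$ experts with losses in $[0,1]$ and $\eta\le1/2$, the shrinking dartboard algorithm [9] has regret at most $\eta T'+(\ln N)/\eta$. It switches with probability at most $\eta$ per round. Apply it to the losses $1-f_r(A)/\bar L$. Its state is determined by its current allocation and its request counts.

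Take $\rho=1$ and $\eta=\sqrt{\ln(|\mathcal C|+1)/T}$ in (6). This gives the claim if $\eta\le1/2$ and $n\le\sqrt T$. Otherwise the trivial bound $\bar LT$ suffices.

**Corollary 4.3, exact oracle.** Gains are linear in the feature vector $(f_r(A))_{r\in\mathcal R}$. For this linear problem, Follow the Lazy Leader [8] has $\mathrm{Reg}(T')=O(\bar L(|\mathcal R|/\eta+\eta T'))$. After initialization, it calls the oracle and changes its allocation with probability at most $\eta$ per round. In (6), take $(\eta,\rho)=(T^{-1/2},1)$ with control messages, and $\eta=T^{-2/3}$, $\rho=T^{-1/3}$ with probes.

**Corollary 4.3, approximate oracle.** For linear problems with nonnegative weights, Kakade et al. [10] convert an $\alpha$-approximation oracle into a polynomial-time online algorithm. Combined with the doubling trick, it has $\alpha$-regret at most $P\sqrt{T'}$ for all $T'$, where $P$ is polynomial in $|\mathcal R|$ and $\bar L$.

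Pass each request to this algorithm independently with probability $\eta$. The allocation in a round is independent of that round's coin. Hence, against any fixed comparator, the expected $\alpha$-regret is $1/\eta$ times that on the sampled subsequence. By Jensen's inequality, we can take $\mathrm{Reg}(T')=P\sqrt{T'/\eta}$. In (6), take $(\eta,\rho)=(T^{-1/3},1)$ with control messages, and $\eta=T^{-1/2}$, $\rho=T^{-1/4}$ with probes. ∎

## C PROOF OF LEMMA 4.4

Nodes 1 and 2 have one slot each, and node 3 is the server of items $a$ and $b$. Request $r_a=(a,(1,2,3))$ has gain 2 if either cache holds $a$. Request $r_b=(b,(1,3))$ has gain 1 if node 1 holds $b$. Storing $b$ at node 1 and $a$ at node 2 earns the largest possible gain on both requests. Draw the requests independently and uniformly from $\{r_a,r_b\}$.

In DistributedTGOnline, node 1 draws its item from the Hedge selector of its current color $m$. By [2, Eqs. (14)–(15)], this selector's cumulative reward for $a$ exceeds that for $b$ by

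$$2(N_a-N')-N_b.$$

Here $N_a$ and $N_b$ count earlier requests of each type made while node 1 had color $m$. The number $N'$ counts those of the $N_a$ requests during which node 2 held $a$ and had a color smaller than $m$.

Fix a round. With probability at least $1/4$, we have $m-1\le M/4$; assume this. Node 1 lies on both paths, so its colors are independent of the requests. Given these colors, $N_a\ge N_b$ has probability at least $1/2$. Given also the requests, node 2's color is uniform in every round, so $\mathbb EN'\le N_a/4$. Markov's inequality gives $N'\le N_a/2$ with probability at least $1/2$.

When all these events hold, Hedge selects $a$ with probability at least $1/2$. Thus node 1 holds $a$ with probability at least $1/32$. Independently, the current request is $r_b$ with probability $1/2$, in which case one unit of gain is lost. The expected regret is at least $T/64$, so the same holds for some fixed sequence. ∎

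## D PROOF OF THEOREM 5.1

Fix a sequence of at most $T$ requests, and recall that $\bar L=1$. We call the draws in step 1 of Algorithm 2 the *coins*. Unless stated otherwise, quantities refer to the start of a fixed round $t$. Let $\mathcal F_j$ be generated by the coins of earlier rounds and by $\xi^0,\dots,\xi^{j-1}$. Note that $\gamma^j$ is independent of $\mathcal F_j$.

### D.1 Properties of the Registers

**Lemma D.1.** *The registers $x_v^j$, the views $z_v^j$, and the events that level $j$ is enabled or exhausted are $\mathcal F_j$-measurable.*

*Proof.* We use induction on $t$. Whether a level-$l$ exchange occurs, and its vector $\tau$, depend only on the current coins and on the listed quantities at levels at most $l$. Register $j$ and the level-$j$ exchange counts are changed only by exchanges of levels $l\le j$ and, for $j=0$, by the fixed requests. ∎

**Lemma D.2.** *At all times, $\|x_v^j\|\le m_{j-1}/2=s_j/(6k)$ for $j\ge1$. Consequently, $\sum_{l>j}\|x_v^l\|\le m_j$ for every $j\ge0$.*

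*Proof.* Fix $j\ge1$ and $A\in\mathcal D$. Put $D=12m_j$ and $y=(x_v^j(A))_{v\in V}$. The vector $y$ starts at zero and undergoes two kinds of steps. An exchange of level below $j$ *averages* two entries. An exchange of level $j$ *transfers* an amount of absolute value at most $D$ between two entries. No pair makes more than $Q$ transfers without an intervening averaging of that pair.

We bound the entry $y(v_0)$ after $b$ steps. Let $\pi_b$ be the indicator vector of $v_0$. Going backward, obtain $\pi_{a-1}$ from $\pi_a$ by applying the averaging of step $a$, or leave it unchanged if step $a$ is a transfer. Averaging matrices are symmetric, so telescoping the inner product of $\pi$ and $y$ gives

$$|y(v_0)|\le D\sum_{a:\ \text{transfer}}|\pi_a(u_a)-\pi_a(v_a)|, \tag{7}$$

where $\{u_a,v_a\}$ is the pair involved in step $a$.

For an averaging step, put $d_a=|\pi_a(u_a)-\pi_a(v_a)|$. The quantity $\sum_{\{v,v'\}}|\pi(v)-\pi(v')|$ equals $n-1$ at $\pi_b$. By the triangle inequality, it falls by at least $d_a$ at each averaging. Hence $\sum_ad_a\le n-1$.

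Now fix a pair $\{u,v\}$, and split time into intervals at its averagings. Each interval contains at most $Q$ of its transfers. If an interval ends with an averaging at step $a'$, then $\pi_{a'-1}(u)=\pi_{a'-1}(v)$. Each averaging $a$ of another pair changes $\pi(u)-\pi(v)$ by at most $d_a/2$. So the transfers of $\{u,v\}$ in all such intervals contribute at most $Q(n-1)/2$ to the sum in (7). Those in the last interval contribute at most $Q$, because the entries of $\pi$ lie in $[0,1]$.

Summing over pairs,

$$|y(v_0)|\le\binom n2\frac{n+1}2\,QD\le3n^3Qm_j=m_{j-1}/2.$$

The second claim follows by summing a geometric series. ∎

Let $\mathcal B$ be the event that some level is exhausted at some time, or that $\|\gamma^l\|>Hs_l$ for some $1\le l\le k$.

**Lemma D.3.** $\Pr[\mathcal B]\le2/T$.

*Proof.* A Gumbel variable of scale one exceeds $H$ in absolute value with probability at most $2e^{-H}$. The noise therefore contributes at most $2kNe^{-H}=1/T$.

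Whenever level $j\ge1$ is enabled, so is level $j-1$. Consider a round before the first exhaustion, and condition on the noise and all earlier coins. For any pair, a level-$j$ exchange is then at most $h$ times as likely as a level-$(j-1)$ exchange.

The first exhaustion requires a level-$j$ exchange of some pair, followed by $Q-1$ more with no level-$(j-1)$ exchange of that pair in between. A union bound over the starting round gives probability at most

$$T\Big(\frac h{h+1}\Big)^{Q-1}\le Te^{-4h\ln T/(h+1)}\le\frac1T.\qquad∎$$

### D.2 Near Ties and Probes Are Rare

The Gumbel density of scale $s$ is $s^{-1}\exp(-y/s-e^{-y/s})$. So if $\gamma$ has i.i.d. Gumbel entries of scale $s$, then for every nonnegative vector $d$ and Borel set $\mathcal X$,

$$\Pr[\gamma\in\mathcal X+d]\ge e^{-\|d\|_1/s}\Pr[\gamma\in\mathcal X]. \tag{8}$$

Call $\mathcal X\subseteq\mathbb R^{\mathcal D}$ *anchored* at $\{A,B\}$ if membership is preserved when a number $b\ge0$ is added to entries $A$ and $B$, and arbitrary numbers not exceeding $b$ are added to the other entries.

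**Lemma D.4.** *Fix a level $j$ and nodes $u,v$, possibly equal. Put $\bar x^l=(x_u^l+x_v^l)/2$ and $\bar x=\sum_{l>j}\bar x^l$. For every anchored set $\mathcal X$ determined by $\mathcal F_j$,*

$$\tfrac12\Pr[\gamma^j\in\mathcal X\mid\mathcal F_j]\le\Pr[\gamma^j+\bar x\in\mathcal X\mid\mathcal F_j]\le2\Pr[\gamma^j\in\mathcal X\mid\mathcal F_j].$$

*Proof.* First take fixed vectors $y,y'$ with $\|y-y'\|\le b$, and let $\gamma$ be as in (8). Let $d$ equal $y-y'+b$ on the two anchors and zero elsewhere. Then $d\ge0$ and $\|d\|_1\le4b$. Since $\mathcal X$ is anchored, $y+\gamma\in\mathcal X$ implies $y'+\gamma+d\in\mathcal X$. By (8) and symmetry, $\Pr[y+\gamma\in\mathcal X]$ and $\Pr[y'+\gamma\in\mathcal X]$ are within a factor $e^{4b/s}$ of each other.

Now let $Y_l=\gamma^j+\sum_{j<i\le l}\bar x^i$. For $l>j$, Lemma D.1 shows that both $Y_l$ and $Y_{l-1}$ equal $\gamma^l$ plus an $\mathcal F_l$-measurable vector. By Lemma D.2, these two vectors differ by at most $s_l/(6k)$. Given $\mathcal F_l$, and hence also given $\mathcal F_j$, the probabilities of $Y_l\in\mathcal X$ and $Y_{l-1}\in\mathcal X$ are thus within a factor $e^{2/(3k)}$. The product of these factors is at most $e^{2/3}<2$. ∎

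**Lemma D.5.** *For every node $u$ and $a>0$, $\Pr[\mathrm{gap}(z_u)\le a]\le2a/s_0$. Consequently,*

$$\Pr[\mathrm{gap}(z_u)\le14m_k]\le h^{-k},\qquad\Pr[\text{round }t\text{ is a probe}]\le16Hh^{-k}+2/T.$$

*Proof.* Fix a vector $y$. Raising the leading entry of $y+\gamma^0$ by $a$ preserves the leader and makes the gap at least $a$. Applying (8) separately for each leader gives

$$\Pr[\mathrm{gap}(y+\gamma^0)\le a]\le1-e^{-a/s_0}\le a/s_0,$$

since the gap has no atoms.

For each ordered pair $A\ne B$, consider the vectors $g$ such that $A$ is first and $B$ is second in $x_u^0+g$, with difference at most $a$. This set is anchored. Apply Lemma D.4 with $j=0$ and $v=u$, and sum over pairs, to obtain the first claim. The second follows from $28m_k/s_0=28/(3k\Lambda^{k+1})\le h^{-k}$.

Finally, suppose level $j\ge1$ is enabled at the source $u$ and $\mathcal B$ fails. Then (1) and Lemma D.2 give

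$$\mathrm{gap}(z_u)\le5Hs_j+2Hs_j+2m_j\le8Hs_j.$$

So level $j$ is enabled with probability at most $16H\Lambda^{-j}+2/T$, a bound that is trivial for $j=0$. Multiply by $\rho_j$, sum over $j$, and use $h\le\Lambda$. ∎

### D.3 Exchanges Pay for Disagreement

For $u\ne v$, let $X_{j,u,v}$ be the decrease in $\Phi(z_u)+\Phi(z_v)$ that a level-$j$ exchange would cause. It may be negative.

**Lemma D.6.**

$$\mathbb E[X_{j,u,v}\mid\mathcal F_j]\ge\frac{m_j}2\Pr\big[A_u\ne A_v,\ \mathrm{gap}(z_u)>14m_j\ \big|\ \mathcal F_j\big].$$

*Proof.* Condition on $\mathcal F_j$ throughout, which fixes $\tau$. Write $X=X_{j,u,v}$ and $m=m_j$, and define

$$\Gamma(z,z')=\Phi(z)+\Phi(z')-\Phi(z+z')\ge0.$$

*Step 1: $\mathbb EX\ge m\Pr[\Gamma(z_u,z_v)\ge m]$.*

Put $y_u=z_u^j-\tau$ and $y_v=z_v^j+\tau$. Let $q_u=\nabla\Psi_j(y_u)$ and $q_v=\nabla\Psi_j(y_v)$. These are the distributions proportional to $e^{y_u/s_j}$ and $e^{y_v/s_j}$. Optimality in (2) gives

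$$\tau(A)=12m\ \text{ if }q_u(A)>q_v(A),\qquad\tau(A)=-12m\ \text{ if }q_u(A)<q_v(A). \tag{9}$$

For any vector $g$, let $A=\mathrm{lead}(y_u+g)$ and $B=\mathrm{lead}(y_v+g)$. We claim that

$$\tau(A)\ge\tau(B). \tag{10}$$

Indeed, if $A\ne B$ then $(y_u-y_v)(A)>(y_u-y_v)(B)$, where strictness follows from the common tie-breaking order. Hence $q_u(A)/q_v(A)>q_u(B)/q_v(B)$. Either the first ratio exceeds one or the second is below one, and (9) gives (10).

Let $(\hat A,\hat B)$ be these two leaders for $g=\gamma^j$. They minimize $E_A/q_u(A)$ and $E_A/q_v(A)$, respectively, for the same independent exponentials $E_A$. So their laws are $q_u$ and $q_v$. With $\varepsilon=\|q_u-q_v\|_1$, (9) gives

$$\mathbb E[\tau(\hat A)-\tau(\hat B)]=12m\varepsilon.$$

Integrating over $E_A$ also gives

$$\Pr[\hat A=\hat B=A]=\Big(\sum_B\max\Big\{\frac{q_u(B)}{q_u(A)},\frac{q_v(B)}{q_v(A)}\Big\}\Big)^{-1}\ge\frac{\min\{q_u(A),q_v(A)\}}{1+\varepsilon/2}.$$

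Summing over $A$ shows that $\Pr[\hat A\ne\hat B]\le\varepsilon$.

After the exchange, the scores are $z_u'=y_u+\gamma^j+\bar x$ and $z_v'=y_v+\gamma^j+\bar x$, with $\bar x$ as in Lemma D.4. Let $A'$ and $B'$ be their leaders. The set of vectors $g$ producing a given pair of distinct leaders is anchored. Lemma D.4 and the nonnegativity in (10) therefore give

$$\mathbb E[\tau(A')-\tau(B')]\ge6m\varepsilon,\qquad\Pr[A'\ne B']\le2\varepsilon. \tag{11}$$

We have $z_u-z_u'=z_v'-z_v=\tau+d$, where $d=\frac12\sum_{l>j}(x_u^l-x_v^l)$ satisfies $\|d\|\le m$. Thus

$$X\ge(z_u-z_u')(A')+(z_v-z_v')(B')\ge\tau(A')-\tau(B')-2m.$$

Together with (11), this gives $\mathbb E[X\mathbb 1(A'\ne B')]\ge m\Pr[A'\ne B']$.

If $A'=B'$, then $\Phi(z_u')+\Phi(z_v')=(z_u+z_v)(A')$, so $X\ge\Gamma(z_u,z_v)\ge0$. Adding the two cases completes Step 1.

*Step 2: $\Pr[\Gamma(z_u,z_v)\ge m]\ge\frac12\Pr[A_u\ne A_v,\ \mathrm{gap}(z_u)>14m]$.*

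Put $\hat z_u=z_u^j+\gamma^j$ and $\hat z_v=z_v^j+\gamma^j$. These vectors are within $m$ of $z_u$ and $z_v$. For $A\ne B$, let $\mathcal X_{A,B}$ be the set of values of $\gamma^j$ for which:

- $A$ leads $\hat z_u$ with gap greater than $12m$;
- $B$ is the best allocation other than $A$ under $\hat z_v$;
- $\hat z_v(B)\ge\hat z_v(A)-2m$.

If $A_u\ne A_v$ and $\mathrm{gap}(z_u)>14m$, then $\gamma^j$ lies in one of these sets, with $A=A_u$.

Translate $\mathcal X_{A,B}$ by raising entry $B$ by $7m$. On the translated set, $A$ leads $\hat z_u$ with gap greater than $5m$, while $B$ leads $\hat z_v$ and exceeds $A$ there by at least $5m$. The translated sets are therefore disjoint. On each of them, every allocation trails the leader by at least $5m$ at one of the two nodes, so $\Gamma(\hat z_u,\hat z_v)\ge5m$.

By (8), each translated set has at least $e^{-7m/s_j}\ge1/2$ times the probability of the original. Finally, $\Gamma(z_u,z_v)\ge\Gamma(\hat z_u,\hat z_v)-4m$. This proves Step 2 and the lemma. ∎

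Let $X_t$ be the decrease caused by the actual exchange in round $t$, or zero if there is none.

**Lemma D.7.** $\Pr[\text{round }t\text{ is discordant}]\le\mathbb EX_t+h^{-k}+2/T$.

*Proof.* Let $u$ be the source and $p$ the path. Let $O_{j,v}$ be the event that level $j$ is enabled at $u$ and not exhausted for $\{u,v\}$. By Lemma D.1, $O_{j,v}\in\mathcal F_j$. The current coins are independent of the noise and of the past, and $\rho_jm_j\ge2n$. Hence Lemma D.6 gives

$$\begin{aligned}\mathbb EX_t&=\sum_{v\in p\setminus\{u\}}\sum_{j=0}^k\frac{\rho_j}n\,\mathbb E\big[\mathbb 1(O_{j,v})X_{j,u,v}\big]\\&\ge\sum_{v\in p\setminus\{u\}}\sum_{j=0}^k\Pr\big[O_{j,v},\ A_u\ne A_v,\ \mathrm{gap}(z_u)>14m_j\big].\end{aligned}$$

Suppose that the round is discordant, $\mathrm{gap}(z_u)>14m_k$, and $\mathcal B$ fails. Choose $v\in p$ with $A_v\ne A_u$, and let $j$ be the smallest level with $\mathrm{gap}(z_u)>14m_j$. For $1\le l\le j$,

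$$\mathrm{gap}(z_u^l)\le14m_{l-1}+2Hs_l+2m_l\le(2H+6)s_l\le5Hs_l,$$

because $m_{l-1}\le s_l/3$ and $H\ge2$. So $O_{j,v}$ holds, and one of the events in the last sum occurs. Lemmas D.3 and D.5 bound the probability of the two excluded cases. ∎

### D.4 Bounding the Regret

Let $W_t=\sum_v\Phi(z_v)$ at the end of round $t$. Exchanges preserve $\sum_vz_v$. So, for any fixed allocation $A^*$, the final value of $W$ is at least $\sum_tf^t(A^*)+n\gamma^0(A^*)$. Initially, $W_0=n\Phi(\gamma^0)$. Since $\mathbb E\Phi(\gamma^0)-\mathbb E\gamma^0(A^*)=s_0\ln N$,

$$\sum_tf^t(A^*)\le ns_0\ln N+\sum_t\mathbb E[W_t-W_{t-1}]. \tag{12}$$

Let $B^t$ be the source's plan at the start of round $t$. Let $a_t$ indicate that the round is a probe or that the source's gap is at most one. If $a_t=0$, no plan changes and $W$ increases by exactly $f^t(B^t)$. In all cases,

$$W_t-W_{t-1}\le f^t(B^t)+a_t-X_t. \tag{13}$$

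Plans change only when $a_t=1$, so $Z\le|\mathcal S|(1+\sum_ta_t)$. By Lemma 3.1,

$$\sum_t\big(f^t(B^t)-g^t\big)\le Z+\sum_t\big(a_t+\mathbb 1(\text{round }t\text{ is discordant})\big). \tag{14}$$

Combine (12)–(14) with Lemma D.7. The terms $\mathbb EX_t$ cancel, leaving

$$R_T^1\le ns_0\ln N+|\mathcal S|+(|\mathcal S|+2)\sum_t\mathbb Ea_t+Th^{-k}+2.$$

Lemma D.5 gives $\mathbb Ea_t\le17Hh^{-k}+2/T$. Moreover, $Th^{-k}=h^{k+1}=T^{1/2+1/(4k+2)}$. Since $Q\le6h\ln T$,

$$ns_0=6n^2k(k+1)\Lambda^{k+1}\le12n^2k^2(36n^3\ln T)^{k+1}h^{k+1}.$$

The theorem follows from $H=\ln(2kNT)$ and $\ln N\le|\mathcal S|\ln(|\mathcal C|+1)$. ∎

## E REMOVING SHARED RANDOMNESS

Number the nodes $1,\dots,n$. Each node privately draws the noise for one of $n$ separate instances of LayeredProbe. Every node carries a *label*, initially its own number, and uses its plan from the instance with that label.

A request is processed only by the instance named by its source's label. Probes carry that instance's name and noise. The partner performs the exchange in that instance whatever its own label is, creating zero registers if necessary.

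In addition, each request independently triggers an *election* probe with probability $T^{-1/2}$. At the end of such a round, all nodes on the path adopt the smallest label among them, and learn its noise.

Labels depend only on the requests and the election coins. Given these coins, each instance runs on a fixed subsequence of at most $T$ requests. The accounting of Appendix D.4 thus applies to each instance, with the same comparator $A^*$. Summing over instances gives $n$ times the bound of Theorem 5.1.

Three further costs remain:

- The expected number of election probes is at most $\sqrt T$.
- An election on a path with unequal labels lowers the sum of all labels, which can happen at most $n^2$ times. So the expected number of rounds with unequal labels on the path is at most $n^2\sqrt T$.
- There are at most $n^2$ label changes, which add at most $n^2|\mathcal S|$ to $Z$.

Their total is $O(\bar Ln^2(\sqrt T+|\mathcal S|))$, which is absorbed by the bound. ∎
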